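# EXACT COST QUERIES IN FULLY DYNAMIC HIERARCHICAL CLUSTERING: TIGHT BOUNDS UNDER OMv

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dasgupta cost measures how well a hierarchy fits a similarity graph. A recent algorithm maintains an approximately optimal hierarchy under vertex insertions and deletions and reports its exact cost in constant time. Its polylogarithmic update bound, however, needs a regularity condition. We show that, under the online matrix-vector (OMv) conjecture, no algorithm achieves these guarantees on all sparse graphs. Let $N$ bound the number of vertices, and fix $a\in[0,1)$ and $\varepsilon>0$. No algorithm maintaining an explicit $O(N^a)$-approximate hierarchy has both amortized update time $O(N^{\min\{1/2,\,1-a\}-\varepsilon})$ and exact cost query time $O(N^{1-\varepsilon})$. This holds against an oblivious adversary, on graphs of maximum degree three with three polynomially bounded edge weights. For bounded-degree graphs with polynomially bounded integer weights, we give deterministic algorithms that match the update exponent for every $a\in(0,1)$. On the same graphs, an $N^{o(1)}$-approximate hierarchy and a randomized estimate of its cost, to any fixed relative precision, can be maintained in $N^{o(1)}$ amortized time against an oblivious adversary. The polynomial barrier therefore comes from evaluating the hierarchy exactly.

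## 1 INTRODUCTION

A hierarchical clustering organizes a dataset into nested groups. Dasgupta (2016) proposed to score it by summing, over all pairs, their similarity times the size of the smallest group containing both. Recursive cut algorithms approximate this objective in the static setting (Charikar & Chatziafratis, 2017). When the data change, one would like to keep both the hierarchy and its score current without recomputing them.

For flat clustering, some limits on dynamic algorithms are known. Henzinger & Kale (2020) derive lower bounds for dynamic $k$-means from the OMv conjecture of Henzinger et al. (2015). Henzinger et al. (2022) obtain OMv lower bounds for several graph problems at constant degree, and we borrow the idea of spreading each matrix row over a sparse gadget. In these reductions, the answer is read from a gap in the optimal value.

Dynamic cut problems become much easier when a large ratio is allowed. The expander hierarchy of Goranci et al. (2021) approximates all cuts of an unweighted graph by one tree, with subpolynomial quality and update time. Van den Brand et al. (2024) extend this to polynomially bounded weights.

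For hierarchies, Tseng et al. (2022) prove conditional lower bounds for linkage methods, where a merge rule constrains the output, and Yu et al. (2025) maintain approximate average linkage. The closest work is Anonymous (2027), which maintains an explicit hierarchy with a Dasgupta cost guarantee and answers exact cost queries in $O(1)$ time. Its Theorem 3.7 gives polylogarithmic amortized overhead on hereditarily sparse graphs, assuming a fast cut oracle, bounded update weight, and a regularity condition on the rebuilt nodes. Its Proposition E.7 shows that, without regularity, its own replacement rule can take linear time. That example leaves open whether a different algorithm could dispense with the condition.

### 1.1 Our Contributions

We answer this question negatively under OMv and determine the best possible update exponent.

The difficulty is that the algorithm chooses the tree whose cost it reports. With a large approximation ratio, it can keep any two prescribed vertices close together, and it can try to make the informative terms of the cost cancel. Our reduction therefore does not prescribe a tree. It represents each matrix entry by four edges whose contributions cancel modulo a fixed integer when the entry is irrelevant to the query. A relevant entry is exposed whenever one balanced cluster separates its endpoints in the right pattern. The algorithm may hide any particular entry, but its trees can hide only a polynomially small fraction of all entries. We read that set from the trees and inspect it directly.

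Our results are the following.

- **Lower bound (Theorem 3.7).** Assume OMv. For explicit $O(N^a)$-approximate hierarchies with $a<1$, update time $O(N^{\min\{1/2,1-a\}-\varepsilon})$ and exact cost query time $O(N^{1-\varepsilon})$ cannot both be achieved. The graphs have maximum degree three, and each update touches two edges.
- **Matching algorithms (Theorem 4.3).** For bounded degree, polynomially bounded integer weights and fixed $a\in(0,1)$, ratio $N^a$ is achievable with amortized update time $N^{\min\{1/2,1-a\}+o(1)}$ and constant-time exact cost queries.
- **Separation (Theorem 4.3).** On the same graphs, ratio and amortized update time $N^{o(1)}$ are achievable if the cost need only be estimated, against an oblivious adversary.

The lower bound covers balanced hierarchies and all smaller ratios, including the guarantee of Anonymous (2027). Our algorithms establish tightness only from a subpolynomial ratio upward, and their trees have polylogarithmic depth but need not be $1/5$-balanced.

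## 2 PRELIMINARIES

The current graph $G=(V,E,w)$ is undirected and has positive integer weights bounded by $N^{O(1)}$. The bound $N\ge|V|$ is given in advance. An update inserts or deletes one vertex together with its incident edges. Logarithms are binary, and $\widetilde O$ hides polylogarithmic factors.

A hierarchy $T$ is a rooted full binary tree with leaf set $V$. A node $x$ has cluster $S_x$ of size $s_x$. An internal node has child clusters $L_x,R_x$ and cut weight $c_x=w(L_x,R_x)$. Let $D(u,v)$ be the size of the smallest cluster containing $u$ and $v$. Then
$$\mathrm{cost}_G(T)=\sum_{\{u,v\}\in E}w(u,v)D(u,v)=\sum_x s_xc_x ,$$
and $\mathrm{OPT}(G)$ is the minimum over all hierarchies.

Write $\mathrm{cut}(S)=w(S,V\setminus S)$. The value $D(u,v)$ is one plus the total size of the siblings passed on the way from $u$ to the lowest common ancestor (LCA). Averaging over the two endpoints gives the following identity, whose use with cut sparsifiers appears in Agarwal et al. (2022):
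$$2\,\mathrm{cost}_G(T)=\sum_{v}\mathrm{cut}(\{v\})+\sum_x\big(|R_x|\,\mathrm{cut}(L_x)+|L_x|\,\mathrm{cut}(R_x)\big).\tag{1}$$

Given a threshold $s$, a node is *large* if $s_x>s$, and the *cells* are the maximal clusters of size at most $s$. The cells partition $V$ and outnumber the large nodes by one. Two vertices lie in different cells exactly when $D(u,v)>s$.

We work in the word-RAM model. A hierarchy is *explicit* if the algorithm stores it by parent and child pointers and lists the nodes and pointers it changes, as the algorithm of Anonymous (2027) can. A *cost query* returns $\mathrm{cost}_G(T)$ for the stored tree. Amortized update time $U$ means that, after polynomial preprocessing, $Q$ updates take $O((N+Q)U)$ time. A randomized algorithm must meet all its guarantees with probability at least $9/10$ on each fixed operation sequence of polynomial length.

The OMv conjecture states that multiplying an $n\times n$ Boolean matrix by $n$ online vectors, with error probability at most $1/3$, cannot be done in $O(n^{3-\delta})$ time for any $\delta>0$. We use the following consequence.

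**Theorem 2.1** (Henzinger et al., 2015, Section 2.2)**.** *Assume OMv. No algorithm can preprocess an $n\times n$ Boolean matrix $M$ in polynomial time and then answer $n$ online queries "does $I\times J$ contain a 1-entry?", for $I,J\subseteq[n]$, in total time $O(n^{3-\delta})$ with error probability at most $1/3$, for any constant $\delta>0$.*

We also use the inequality of McDiarmid (1989). If changing one of $k$ independent variables changes a function by at most $\Delta$, then the function exceeds its mean by $t$ with probability at most $\exp(-2t^2/(k\Delta^2))$.

## 3 LOWER BOUND FOR EXACT COST QUERIES

Fix $a\in[1/2,1)$ and $0<\varepsilon<1-a$. Suppose an algorithm $\mathcal A$ maintains an explicit hierarchy with ratio $\alpha=O(N^a)$, amortized update time $U=O(N^{1-a-\varepsilon})$, and cost query time $O(N^{1-\varepsilon})$. We use $\mathcal A$ to solve the problem in Theorem 2.1.

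Pad $M$ so that $n$ is a large power of two. Choose powers of two $\Delta=\Theta(n^{2-2a-\varepsilon})$ and $\Lambda=\Theta(n^{\varepsilon/10})$, and put
$$N=12n^2,\qquad g=n^2/\Delta,\qquad H=g/\Lambda^3,\qquad \tau=\log\Lambda .$$
Since $g=\Theta(n^{2a+\varepsilon})$ and $\alpha\Lambda^5=O(n^{2a+\varepsilon/2})$, for large $n$ we have
$$\Lambda^2\le\Delta\le n,\qquad gU=O(n^{2-\varepsilon}),\qquad 2\alpha\Lambda\log N\le H/\Lambda.\tag{2}$$

### 3.1 Encoding a Matrix by Vertex Updates

Cut $M$ into $\Delta\times\Delta$ tiles. A *segment* is a row or a column of a tile, so there are $g$ segments of each kind. Each entry $e$ lies in one row segment $\sigma(e)$ and one column segment $\sigma'(e)$.

For each segment $\sigma$, create two paths of $2\Delta$ vertices, the *strands* $(\sigma,0)$ and $(\sigma,1)$. For each entry $e$ and $i,j\in\{0,1\}$, reserve a vertex $x_e^{ij}$ on strand $(\sigma(e),i)$ and a vertex $y_e^{ij}$ on strand $(\sigma'(e),j)$. Every strand vertex is reserved exactly once.

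Let $P=2N+1$. Strand edges are *heavy* and have weight $W=P^2$. If $M_e=1$, join $x_e^{ij}$ to $y_e^{ij}$ by a *light* edge, of weight $1$ if $i\ne j$ and $P-1$ if $i=j$. This is the initial graph.

All edges inserted later will be heavy. Hence every hierarchy satisfies
$$\mathrm{cost}_G(T)\equiv\sum_{e:\,M_e=1}K_e\pmod P,\qquad K_e=D_e^{01}+D_e^{10}-D_e^{00}-D_e^{11},\tag{3}$$
where $D_e^{ij}=D(x_e^{ij},y_e^{ij})$.

A *trial* for a pair $(I,J)$ consists of $\tau$ rounds. A row segment is *active* if its row is in $I$, and a column segment is active if its column is in $J$. Each round has three steps.

1. Every segment $\sigma$ independently draws two *hubs* $h_\sigma^0,h_\sigma^1\in[H]$. They are independent and uniform if $\sigma$ is active. Otherwise one uniform hub is used twice.
2. For each hub $h$, the strands $(\sigma,i)$ with $h_\sigma^i=h$ are concatenated into one path, the *chain* of $h$. To do this, we delete the previous round's connectors and insert a new *connector* vertex, with two heavy edges, between consecutive strands.
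3. We issue a cost query.

A round makes at most $8g$ updates, each touching two edges. The graph has at most $8n^2+4g\le N$ vertices and maximum degree three. At the end of a round, the chains partition its vertices.

### 3.2 From Global Cost to Local Structure

Consider an $\alpha$-approximate hierarchy at the end of a round, and define cells using the threshold $N/\Lambda$. A chain is *intact* if it lies in one cell and *broken* otherwise.

**Lemma 3.1.** *At most $H/\Lambda$ heavy edges join different cells. Consequently, at most $H/\Lambda$ chains are broken, and there are at most $2H$ cells.*

*Proof.* List the vertices chain by chain and build a balanced binary tree on this order. Each internal node is the LCA of at most one heavy edge, so the heavy edges cost at most $WN\lceil\log N\rceil$. The at most $N/3$ light edges cost at most $PN^2/3\le WN/6$. Thus $\mathrm{OPT}(G)\le2WN\log N$.

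A heavy edge joining different cells costs more than $WN/\Lambda$. There are therefore at most $2\alpha\Lambda\log N\le H/\Lambda$ such edges. Removing them leaves at most $2H$ paths, which cover $V$ and each lie in one cell. □

**Lemma 3.2.** *Except with probability $\exp(-n^{\Omega(1)})$ over the hubs, the following holds for every $\alpha$-approximate hierarchy. Each cell contains at most $6H/\Lambda$ intact chains. Moreover, some cluster $X$ is a union of cells and contains between $H/3$ and $2H/3$ intact chains.*

*Proof.* The number of segments whose first hub is a given $h$ is binomial with mean $2\Lambda^3$. By the Chernoff bound, all these numbers are at least $\Lambda^3$, except with probability $He^{-\Lambda^3/4}$. Every chain then has at least $2\Delta\Lambda^3=N/(6H)$ vertices, which proves the first claim.

The root contains more than $2H/3$ intact chains. A node with that many is large, so each of its intact chains lies in one of its children. Descend to the child with more intact chains until their number is at most $2H/3$. It is then still more than $H/3$. □

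Let $Y\subseteq[H]$ be the set of hubs whose chains are intact and lie in $X$. Every other intact chain is disjoint from $X$.

**Definition 3.3.** In a given round, a segment is *split* if exactly one of its two hubs lies in $Y$. An entry $e$ is *exceptional* if one of the four hubs of its segments has a broken chain, or if a hub of $\sigma(e)$ and a hub of $\sigma'(e)$ have intact chains in the same cell. An entry of $I\times J$ is *hidden* in a trial if no round splits both of its segments.

The algorithm sees the hubs before it chooses its hierarchy. The next bound therefore has to hold for all its choices at once.

**Lemma 3.4.** *Except with probability $\exp(-n^{\Omega(1)})$ over the hubs of a trial, the following holds for every sequence of $\alpha$-approximate hierarchies. Each round has at most $29n^2/\Lambda$ exceptional entries, and at most $2n^2\Lambda^{-1/4}$ entries are hidden.*

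*Proof.* Treat all the draws of one segment as one variable. There are $2g$ independent variables, and each affects at most $\Delta$ entries. By McDiarmid's inequality, each of the counts below exceeds its mean by $n^2/\Lambda$ with probability at most
$$\exp\!\left(-\frac{2n^4/\Lambda^2}{2g\Delta^2}\right)=e^{-g/\Lambda^2}=e^{-H\Lambda}.$$

First fix a round, a set of at most $H/\Lambda$ hubs declared broken, and a partition of the other hubs into classes of size at most $6H/\Lambda$. Count the entries that would be exceptional if these classes were the cells. Every hub is uniform, and row hubs are independent of column hubs. An entry is therefore counted with probability at most $4/\Lambda+4\cdot6/\Lambda=28/\Lambda$. There are at most $\tau(H+1)^H$ choices to fix, and by Lemmas 3.1 and 3.2 they include the actual ones.

Next fix sets $Y_1,\dots,Y_\tau$, each of size between $H/3$ and $2H/3$. In each round, an active segment is split with probability at least $4/9$, independently of other segments and rounds. An entry of $I\times J$ is therefore hidden with probability at most $(65/81)^\tau\le2^{-\tau/4}=\Lambda^{-1/4}$. There are at most $2^{H\tau}$ such sequences.

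Since $\Lambda=n^{\Omega(1)}$, a union bound proves both claims. □

### 3.3 From Exact Cost to Matrix Entries

**Lemma 3.5.** *Let $e$ be an entry that is not exceptional in the current round. If $e\notin I\times J$, then $K_e=0$. If both segments of $e$ are split, then $K_e\not\equiv0\pmod P$.*

*Proof.* Let $C_i$ be the cell containing strand $(\sigma(e),i)$, and let $C'_j$ be the cell containing strand $(\sigma'(e),j)$. Since $e$ is not exceptional, these cells exist and $C_i\ne C'_j$ for all $i,j$. Hence $D_e^{ij}$ is the size of the smallest cluster containing $C_i\cup C'_j$.

If $e\notin I\times J$, one of its segments is inactive. Then $C_0=C_1$ or $C'_0=C'_1$, and the four terms of $K_e$ cancel.

Now suppose both segments are split. Exchanging the two indices of either segment only changes the sign of $K_e$. We may thus assume that $C_0,C'_0\subseteq X$ and that $C_1,C'_1$ are disjoint from $X$. Let $A$ and $A'$ be the smallest clusters containing $X\cup C_1$ and $X\cup C'_1$, respectively. They strictly contain $X$, so they are nested. We have $D_e^{10}=|A|$ and $D_e^{01}=|A'|$, while
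$$D_e^{11}\le\max\{|A|,|A'|\},\qquad D_e^{00}\le|X|<\min\{|A|,|A'|\}.$$
Therefore $0<K_e\le2N<P$. □

**Algorithm 1** Trial$(I,J)$

1. Execute all $\tau$ rounds. After each cost query:
   - (a) Find the cells, the broken chains and $Y$, and list the exceptional entries.
   - (b) Accept if an exceptional entry is a 1-entry of $I\times J$.
   - (c) Subtract $K_e$ from the reported cost for every exceptional 1-entry $e$. Accept if the result is nonzero modulo $P$.
2. List the hidden entries, and accept if one of them is a 1-entry.

The remaining rounds are executed even after acceptance. The update sequence is therefore independent of the outputs of $\mathcal A$.

**Lemma 3.6.** *Suppose $\mathcal A$ is correct and the conclusions of Lemmas 3.2 and 3.4 hold. The trial does not accept if $I\times J$ contains no 1-entry, and it accepts if $I\times J$ contains exactly one. It takes $\widetilde O(g+n^2\Lambda^{-1/4})$ amortized time, plus the time of $\mathcal A$ multiplied by a polylogarithmic factor.*

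*Proof.* By (3) and Lemma 3.5, the residue in step 1(c) is the sum of $K_e$ over the nonexceptional 1-entries of $I\times J$. If $I\times J$ contains no 1-entry, no step accepts.

Suppose $e$ is its only 1-entry. If $e$ is exceptional in some round, step 1(b) accepts. If $e$ is hidden, step 2 accepts. Otherwise some round splits both of its segments while $e$ is not exceptional. The residue in that round is $K_e\not\equiv0$.

Appendix A proves the time bound. □

### 3.4 Approximation and Update Complexity

**Theorem 3.7.** *Assume OMv, and fix $a\in[0,1)$ and $\varepsilon>0$. No algorithm with polynomial preprocessing maintains an explicit $O(N^a)$-approximate hierarchy with amortized update time*
$$O\big(N^{\min\{1/2,\,1-a\}-\varepsilon}\big)$$
*and exact cost query time $O(N^{1-\varepsilon})$. This holds for randomized algorithms against an oblivious adversary, on graphs of maximum degree three with weights in $\{1,\,2N,\,(2N+1)^2\}$, where every updated vertex has degree two.*

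*Proof.* Raising $a$ to $1/2$ when $a<1/2$, or decreasing $\varepsilon$, only weakens the requirements on the algorithm. We may therefore assume it is the algorithm $\mathcal A$ above.

To answer a query $(I,J)$, we isolate one entry by subsampling, in the manner of Valiant & Vazirani (1986). Choose $k,l$ independently and uniformly from $\{0,\dots,\log n\}$. Keep each row of $I$ with probability $2^{-k}$ and each column of $J$ with probability $2^{-l}$. Run a trial on the resulting pair.

Sampling a set of $r\ge1$ elements at rate $p=2^{-\lceil\log r\rceil}$ keeps exactly one with probability $rp(1-p)^{r-1}\ge1/6$. Apply this first to the rows of $I$ having a 1-entry in $J$, and then to those 1-entries of the unique surviving such row. If $I\times J$ contains a 1-entry, the sampled pair contains exactly one with probability at least $(6+6\log n)^{-2}$.

Run $O(\log^3n)$ independent trials and answer yes if any accepts. By Lemmas 3.2, 3.4 and 3.6, all $n$ answers are correct with probability at least $9/10-o(1)$.

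The reduction makes $\widetilde O(ng)$ updates and $\widetilde O(n)$ cost queries. By (2), its time after preprocessing is
$$\widetilde O\big((N+ng)U+nN^{1-\varepsilon}+ng+n^3\Lambda^{-1/4}\big)=\widetilde O(n^{3-\varepsilon/40}).$$
We stop it if it exceeds this bound. This contradicts Theorem 2.1. □

**Remark 3.8.** Every induced subgraph on $s$ vertices has at most $3s/2$ edges. After all weights are divided by $W$, each update has total weight two. The instances thus satisfy the sparsity and update-weight hypotheses of Anonymous (2027, Theorem 3.7). Under OMv, no word-RAM algorithm obtains that theorem's polylogarithmic update time, together with exact cost queries, from these hypotheses alone. This remains true if the ratio is relaxed to $N^{0.99}$.

## 4 MATCHING ALGORITHMS

Throughout this section the maximum degree is bounded by a constant. We start from a dynamic tree cut sparsifier. Here $\mathrm{mincut}(A,B)$ is the least weight of an edge set separating $A$ from $B$.

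**Theorem 4.1** (van den Brand et al., 2024, Theorem 1.5 and Section 4)**.** *Let $G^+$ have $m$ edges with polynomially bounded capacities and undergo $\widetilde O(m)$ edge insertions and deletions. A deterministic algorithm maintains, in total time $m^{1+o(1)}$, an explicit tree $R$ whose nodes include $V(G^+)$. The tree has polynomially bounded capacities and hop diameter $m^{o(1)}$. For some $\gamma=m^{o(1)}$ and all disjoint $A,B\subseteq V(G^+)$,*
$$\mathrm{mincut}_{G^+}(A,B)\le\mathrm{mincut}_R(A,B)\le\gamma\,\mathrm{mincut}_{G^+}(A,B).$$

**Lemma 4.2.** *A deterministic algorithm maintains an explicit $N^{o(1)}$-approximate hierarchy of depth $O(\log^2N)$ in $N^{o(1)}$ amortized update time.*

The construction cuts each edge of $R$ once its capacity is small compared with the number of vertices still attached below it. The resulting nested partitions change only along root paths. Appendix B proves this lemma and the following theorem.

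**Theorem 4.3.** *On bounded-degree graphs with polynomially bounded integer weights, an explicit hierarchy can be maintained with each of the following guarantees.*

| | Ratio | Amortized update time | Cost query |
|---|---|---|---|
| (i) | $N^{o(1)}$ | $N^{o(1)}$ | exact, $\widetilde O(N)$ time |
| (ii) | $N^{o(1)}$ | $\eta^{-2}N^{o(1)}$ | within $1\pm\eta$, $O(1)$ time |
| (iii) | $N^{o(1)}$ | $N^{1/2+o(1)}$ | exact, $O(1)$ time |
| (iv) | $N^a$, for fixed $a\in(1/2,1)$ | $N^{1-a+o(1)}$ | exact, $O(1)$ time |

*In (ii), $\eta\in(0,1)$, and the estimates hold with high probability against an oblivious adversary. The other algorithms are deterministic.*

Part (i) shows that the query exponent in Theorem 3.7 is optimal. Parts (iii) and (iv) do the same for the update exponent.

**Corollary 4.4.** *Assume OMv and fix $a\in(0,1)$. On graphs of maximum degree three with polynomially bounded integer weights, the optimal amortized update exponent for an explicit $N^a$-approximate hierarchy with constant-time exact cost queries is $\min\{1/2,1-a\}$.*

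## 5 CONCLUSION

Under OMv, knowing the exact cost of an explicit dynamic hierarchy is polynomially harder than maintaining the hierarchy and estimating its cost. On weighted bounded-degree graphs, relaxing the ratio leaves the update exponent at $1/2$ until the ratio reaches $\sqrt N$. Beyond that point the exponent falls linearly to zero. We have not shown that update time $N^{1/2+o(1)}$ is attainable with a polylogarithmic ratio. Our lower bound also uses unequal weights and an explicit tree, so it does not address unweighted graphs or implicit representations.

## A IMPLEMENTATION OF THE REDUCTION

This appendix proves the time bound in Lemma 3.6. A trial cannot afford to scan the tree or the graph, since each has $\Theta(n^2)$ size.

### A.1 Reading the Hierarchy

We copy the changes reported by $\mathcal A$ into three standard structures, applying deletions before insertions. Each has polylogarithmic amortized operation time.

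1. A link-cut tree answers LCA and root queries (Sleator & Tarjan, 1983).
2. An Euler tour tree counts the leaves below a node (Henzinger & King, 1999).
3. A fully dynamic minimum spanning forest (Holm et al., 2001) holds the edges of $T$ with weight zero and the heavy edges of $G$ with weight one.

The number of reported changes is at most the running time of $\mathcal A$, so copying them costs a polylogarithmic factor. The first two structures evaluate $D(u,v)$ in $\widetilde O(1)$ time. By Lemma 3.1, a search from the root finds all large nodes and cells in $\widetilde O(H)$ time.

To find the broken chains, temporarily delete the tree edges from large nodes to their children. Two vertices are now connected by zero-weight edges exactly when they lie in the same cell. While the minimum spanning forest contains an edge of weight one, record that edge and delete it.

Every recorded edge joins different cells, by minimality of the forest. When the process stops, no remaining heavy edge joins different cells, because the forest is spanning. The recorded edges therefore identify exactly the broken chains, and Lemma 3.1 bounds their number by $H/\Lambda$.

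One root query gives the cell of each intact chain. We then restore all deleted edges. Summing the numbers of intact chains over the large nodes lets us carry out the descent in Lemma 3.2 and obtain $Y$. The total time per round is $\widetilde O(H)$.

### A.2 Listing Exceptional and Hidden Entries

Label each strand by the cell of its chain, or as broken. Within each tile, sort the strands by label. Output every entry of a segment with a strand labelled broken, and the entry determined by every row strand and column strand with the same cell label. Each exceptional entry is output $O(1)$ times, and we remove duplicates. Evaluating its $K_e$ takes four queries for $D$. By Lemma 3.4, the time per round is $\widetilde O(g+n^2/\Lambda)$.

For step 2, give each active segment the set of rounds in which it was split. There are at most $2^\tau=\Lambda$ such sets. Within each tile, group the row segments and the column segments by these sets. The hidden entries are those determined by a row group and a column group with disjoint sets.

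Each of the $g/\Delta$ tiles has at most $\Lambda^2\le\Delta$ pairs of groups. Listing the hidden entries therefore takes $\widetilde O(g+n^2\Lambda^{-1/4})$ time. □

## B PROOFS FOR THE MATCHING ALGORITHMS

### B.1 From a Tree Cut Sparsifier to a Hierarchy

*Proof of Lemma 4.2.* Store the current vertices in $N$ slots. Form a connected graph $G^+$ on all slots by multiplying the weights of $G$ by $N^2$ and adding a fixed unit-weight path through the slots. If $G$ has no edge, every hierarchy is optimal. Otherwise
$$\mathrm{OPT}(G^+)\le N^2\,\mathrm{OPT}(G)+N^2\le2N^2\,\mathrm{OPT}(G).$$
It thus suffices to approximate $G^+$ and restrict the hierarchy to the occupied slots. Apply Theorem 4.1 to $G^+$, restarting every $N$ updates.

**Construction.** Root $R$, and let $\mathrm{cap}(y)$ be the capacity of the edge above $y$. Put $\lambda_k=2^k/N$ for $0\le k\le K$, where $K=O(\log N)$ is chosen so that $\lambda_K$ exceeds every capacity. Define from the leaves upward
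$$m_k(y)=\mathbf 1[y\text{ is a slot}]+\sum_{\substack{z\text{ child of }y\\ \ell(z)>k}}m_k(z),\qquad \ell(y)=\min\{k:\mathrm{cap}(y)<\lambda_km_k(y)\},$$
with $\min\emptyset=\infty$.

Let $F_k$ consist of the edges above nodes $y$ with $\ell(y)>k$, and let $\mathcal P_k$ be the partition it induces on the slots. Then $m_k(y)$ counts the slots at or below $y$ in its component of $F_k$, and the partitions are nested. An edge separating two slots has capacity at least one, so $\mathcal P_0$ has one part. In $F_K$ every slot is the top of its component, so $\mathcal P_K$ consists of singletons.

**Approximation.** Let $T$ be any hierarchy having all these parts as clusters. Fix $A\in\mathcal P_k$ with $k<K$ and $|A|\ge2$, and let $A^*$ be its component of $F_k$.

For each part $B\subsetneq A$ of $\mathcal P_{k+1}$, the edges of $A^*$ leaving the component of $B$ separate $B$ from $A\setminus B$ in $R$. By Theorem 4.1, their capacity is at least $w_{G^+}(B,A\setminus B)$. Summing over $B$ counts every edge twice on both sides. The weight between different such parts is therefore at most
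$$\sum_{\substack{y\in A^*\\ \ell(y)=k+1}}\mathrm{cap}(y)\le\lambda_{k+1}\sum_{\substack{y\in A^*\\ \ell(y)=k+1}}m_{k+1}(y)\le2\lambda_k|A|.$$
The last step holds because these nodes $y$ are the tops of distinct components of $F_{k+1}$ inside $A^*$. Each of the graph edges just counted has $D\le|A|$. Hence
$$\mathrm{cost}_{G^+}(T)\le\sum_{k<K}2\lambda_k\sum_{A\in\mathcal P_k,\ |A|\ge2}|A|^2.\tag{4}$$

For a lower bound, fix $k$ and an edge set separating a set $S$ of slots from the other slots in $R$. In each $A^*$, it separates the top node from all of $A\cap S$ or from all of $A\setminus S$. Every edge of $F_k$ satisfies $\mathrm{cap}(y)\ge\lambda_km_k(y)$. The capacity removed inside $A^*$ is therefore at least
$$\lambda_k\min\{|A\cap S|,|A\setminus S|\}\ge\frac{\lambda_k}{|A|}\,|A\cap S|\,|A\setminus S|.$$

Let $Z_k$ be the union of cliques on the parts $A$, with edge weights $\lambda_k/|A|$. The components $A^*$ are edge-disjoint, so $\mathrm{cut}_{Z_k}(S)\le\gamma\,\mathrm{cut}_{G^+}(S)$ for every $S$. Every hierarchy of a unit clique on $r$ vertices costs $(r^3-r)/3$ (Dasgupta, 2016). By (1),
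$$\gamma\,\mathrm{OPT}(G^+)\ge\mathrm{OPT}(Z_k)\ge\frac{\lambda_k}{4}\sum_{A\in\mathcal P_k,\ |A|\ge2}|A|^2 .$$
Together with (4), this gives ratio $8\gamma K=N^{o(1)}$ for $G^+$.

**Maintenance.** Apply each batch of changes to $R$ with deletions first. Every intermediate forest then has diameter $N^{o(1)}$. An edge change, including any re-rooting, amounts to $N^{o(1)}$ operations that detach a subtree or attach a root below a node. Each such operation changes $m_k$ and $\ell$ only along one root path, where the sums can be corrected by differences. Each forest $F_k$ thus undergoes $N^{o(1)}$ amortized changes per update.

Store the Euler tour of each component of $F_k$, starting at its top node, in the leaves of a height-balanced binary tree. Below the first occurrence of a node $y$, hang the tree of its component of $F_{k+1}$ if $y$ is the top of that component. At level $K$, hang $y$ itself if it is an occupied slot. The tree rooted at the level-0 component containing the slots has depth $O(K\log N)$. A forest change costs $O(1)$ splits and joins, and so $O(\log N)$ pointer changes.

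The output is the restriction of this tree to the occupied slots. To maintain it, store at each node a pointer to the highest output node in its subtree, and recompute these pointers along the changed root paths. □

### B.2 Maintaining the Cost

*Proof of Theorem 4.3.* Run the algorithm of Lemma 4.2, with ratio $\gamma'=N^{o(1)}$ and depth $d=O(\log^2N)$. Part (i) follows by evaluating all $O(N)$ edges at query time.

After an update, call a node *touched* if it is the root, or if its subtree contains a new node, a node whose children changed, or an endpoint of a changed edge. Let $f$ count the touched and deleted nodes. Its amortized value is $N^{o(1)}$. An untouched node keeps its subtree and all incident graph edges.

**Part (ii).** We sketch incidence vectors, as in Ahn et al. (2012). Give each inserted edge a fresh random vector in $\{\pm r^{-1/2}\}^r$, with $r=O(\eta^{-2}\log N)$. Scale it by the square root of the edge weight, rounding to sufficient precision. Add it at one endpoint and subtract it at the other. Each node stores the sum over its leaves, in which internal edges cancel.

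The squared norm at $x$ is $(1\pm\eta)\,\mathrm{cut}(S_x)$ with high probability (Achlioptas, 2003). The hierarchy does not depend on these vectors, so a union bound covers all nodes and times. All coefficients in (1) are nonnegative. Recomputing the vectors and the subtree sums of (1) at touched nodes therefore maintains the estimate in $O(fr)$ time.

**Common steps for (iii) and (iv).** Each node stores $s_x$, $c_x$, and the sum of $s_yc_y$ over its subtree. It suffices to recompute $c_x$ at touched nodes.

Fix a threshold $s$. Nodes of equal depth have disjoint clusters, so there are $O(dN/s)$ large nodes and cells. A cell is unaffected unless its node is deleted, is touched, or is a child of a touched node. We discard the affected cells and create their replacements, $O(f)$ in all, relabelling their vertices in $O(fs)$ time. At a touched node with $s_x\le s$, we compute $c_x$ by scanning its $O(s)$ incident edges.

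**Part (iii).** Take $s=\lceil\sqrt N\rceil$, following the block technique of Frederickson (1985). For every cell or large node $x$, store a vector indexed by the cells $A$, with entries $\sum_{u\in S_x,\,v\in A}w(u,v)$.

Scanning a new cell gives its vector and, by symmetry, its coordinate at all other cells. One bottom-up pass fills in that coordinate at all large nodes. Next, recompute the whole vector of each touched large node as the sum of its children's vectors. All other entries are unchanged.

For a large node $x$, the value $c_x$ is the sum of its left child's coordinates over the cells inside its right child. Each new cell and each touched node costs $\widetilde O(\sqrt N)$ time.

**Part (iv).** Take $s=\lceil\gamma'N^{1-a}\rceil$. Keep the hierarchy inside each cell, but replace the large nodes by a fixed complete binary tree with $O(dN/s)$ leaf positions. Assign every new cell a free position, and suppress empty branches in the output.

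An edge inside a cell keeps its cost. An edge between cells had $D>s$ and now has $D\le N$. The ratio is therefore at most $\gamma'N/s\le N^a$.

Assign each edge between cells to the LCA of their positions, as with the edge buckets of Anonymous (2027). Only changed edges and edges incident to new cells need reassignment, and there are $O(fs)$ of them. Each reassignment, and each change of an occupied position, alters sizes, cut weights and cost sums on $O(1)$ root paths of length $O(\log N)$. The amortized update time is $\widetilde O(fs)=N^{1-a+o(1)}$, and the exact cost is stored at the root. □
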